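\documentclass[a4paper,12pt]{article}
\usepackage{latexsym,amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newenvironment{proof}{\noindent{\bf Proof.}\ }{\hfill$\Box$\par\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\ccone}{\overline{\rm cone}\,}
\newcommand{\inte}{{\rm int}\,}
\newcommand{\Yb}{\overline Y}

\begin{document}

\title{\bf An Exact Alternative for Approximate Proper Efficiency in Linear Fractional Vector Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\noindent{\bf Abstract.}
Huong proved that the $e$-properly efficient solution set of a linear vector optimization problem with a pointed polyhedral ordering cone is empty or equal to the $e$-efficient solution set. We extend this alternative to linear fractional problems on arbitrary polyhedral convex sets. The criteria are grouped in blocks, each with its own denominator and its own pointed closed convex cone. Either there is no $e$-properly efficient solution for any $e$, or, for every $e$, these solutions are exactly the points that are $e$-efficient relative to the closure of the image set. An explicit condition on the recession cone decides which case occurs. The theorems of Isermann, Choo, Tuyen and Huong are special cases. Three converse results show that the product structure of the cone, the polyhedrality of the constraint set and the closure are all needed. The underlying criterion for proper efficiency can be checked in polynomial time when the cones are polyhedral. We also answer two questions of Huong and Yen.

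\noindent{\bf Mathematics Subject Classification (2020).} 90C29, 90C32, 90C26.

\noindent{\bf Key Words.} Linear fractional vector optimization; unbounded constraint set; pointed closed convex cone; proper efficiency; $e$-proper efficiency; recession cone.
\end{quote}

\section{Introduction}

At an \textit{efficient solution} of a vector optimization problem, it may still be possible to improve one criterion at an arbitrarily small relative cost in the others. Geoffrion~\cite{Ge68} called a solution \textit{properly efficient} if this does not happen. His notion concerns the componentwise order. Versions for general ordering cones are due to Borwein~\cite{Bo77}, Benson~\cite{Be79} and Henig~\cite{He82}. We use that of Benson, which agrees with Geoffrion's for the nonnegative orthant.

\medskip
In linear problems every efficient solution is properly efficient. Isermann~\cite{Is74} proved this for the orthant, and Bo\c t, Grad and Wanka~\cite{BGW12} for any nontrivial pointed closed convex cone. Choo~\cite{Ch84} reached the same conclusion for linear fractional criteria on a bounded polyhedral convex set. It can fail on an unbounded one, and sufficient conditions for proper efficiency in that case were found in~\cite{HWYY23,HYY20,HYY21}.

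\medskip
For such problems, Huong and Yen~\cite{HY22} gave necessary conditions and different sufficient conditions for \textit{improper efficiency}. Their Question~1 asks how to narrow the gap between the two. Their Question~2, raised earlier in~\cite{HYY21}, asks whether one problem can have both properly and improperly efficient solutions. We know of no earlier answer to either.

\medskip
\textit{Approximate} properly efficient solutions, which depend on an error vector $e$ in the ordering cone, were studied by Li and Wang~\cite{LW98}, Liu~\cite{Liu99}, and Rong and Ma~\cite{RM00}. Write $E_e$ and $E^{Be}_e$ for the sets of $e$-efficient and $e$-properly efficient solutions. The two results closest to ours are the following. Tuyen~\cite[Theorem~3.2]{Tu22} showed that $E^{Be}_e=E_e$ for linear fractional criteria on a bounded polyhedral convex set. Huong~\cite[Theorem~5.4]{Hu23} showed that a linear problem with a pointed polyhedral cone satisfies the alternative
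\begin{equation}\label{alt}
E^{Be}_e=\emptyset\quad\mbox{or}\quad E^{Be}_e=E_e .
\end{equation}
In the first setting the denominators are bounded, and in the second the image of the constraint set is polyhedral. A general linear fractional problem has neither feature, and its image need not be convex or closed. Multiplier conditions for its approximate solutions appear in~\cite{Hu24}, but they do not concern properness.

\medskip
Our first goal is a necessary and sufficient condition for $e$-proper efficiency in linear fractional problems, stated in terms of the data and free of boundedness or regularity assumptions (Theorem~\ref{criterion}). For $e=0$ it closes the gap in Question~1. Our second and main goal is to extend~\eqref{alt} to all these problems (Theorem~\ref{main}). We prove that either $E^{Be}_e=\emptyset$ for all $e$, or $E^{Be}_e=\widehat E_e$ for all $e$, where $\widehat E_e$ is defined like $E_e$ but with the image set replaced by its closure. We also determine which case occurs. It follows that~\eqref{alt} itself holds whenever the image is closed, which covers the theorems of both Tuyen and Huong. Without closedness~\eqref{alt} can fail, but if $e$ is interior to the cone, then $E^{Be}_e$ is still either empty or dense in $E_e$.

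\medskip
Section~\ref{S2} fixes the setting. The criterion is proved in Section~\ref{S3}. Section~\ref{S4} contains three examples, the first of which answers Question~2 affirmatively. The alternative and its converses occupy Section~\ref{S5}.

\section{Preliminaries}\label{S2}

For a nonempty set $D\subset\R^m$, we write $\overline D$ for its closure and $\ccone D$ for the closure of ${\rm cone}\,D=\{td: t\geq0,\ d\in D\}$. The \textit{asymptotic cone} $D^\infty$ consists of all limits of sequences $y^k/\sigma_k$ with $y^k\in D$ and $\sigma_k\to+\infty$. It does not change if $D$ is replaced by $\overline D$. The recession cone of a convex set $X$ is denoted by $0^+X$.

Let $K\subset\R^m$ be a pointed closed convex cone, $X\subset\R^n$ a nonempty set, and $f:X\to\R^m$ a map. Put $Y=f(X)$ and consider the problem
$$\mbox{(VP)}\qquad \min{}_K\,\{f(x)\,:\,x\in X\}.$$
A vector $y$ \textit{dominates} $z$ if $y-z\in-K\setminus\{0\}$. Since $K$ is pointed, if $y+h$ dominates $z$ for some $h\in K$, then so does $y$. We call $z\in\R^m$ a \textit{proper point} if
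$$\ccone(Y+K-z)\cap(-K)=\{0\}.$$

\begin{Definition}{\rm (See~\cite[Definitions~3.4 and~3.5]{Hu23}) Let $e\in K$. A point $\bar x\in X$ is \textit{$e$-efficient} if no point of $Y$ dominates $f(\bar x)-e$. It is \textit{$e$-properly efficient} if $f(\bar x)-e$ is a proper point. These points form the sets $E_e$ and $E^{Be}_e$, respectively.}
\end{Definition}

We allow $e=0$, and then write $E$ and $E^{Be}$. For $K=\R^m_+$, the set $E^{Be}_e$ is the one defined by gain-to-loss ratios in~\cite{Ge68,LW98,Liu99}; see~\cite[Theorem~3.3]{Hu23}. We also put
$$\widehat E_e=\{x\in X\,:\,\mbox{no point of $\Yb$ dominates $f(x)-e$}\}.$$

\begin{Lemma}\label{dropK} {\rm (See~\cite[Lemma~2.5]{Hu23})}
A point $z$ is proper if and only if $\ccone(Y-z)\cap(-K)=\{0\}$.
\end{Lemma}
\begin{proof}
Necessity is clear. Suppose that $w^k+h^k\to d\in-K\setminus\{0\}$, where $w^k\in{\rm cone}(Y-z)$ and $h^k\in K$. Then $d-h^k\in-K$, $\|d-h^k\|\geq{\rm dist}(d,K)>0$, and $w^k-(d-h^k)\to0$. So every cluster point of $w^k/\|w^k\|$ is a unit vector in $\ccone(Y-z)\cap(-K)$.
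\end{proof}

The cone $\ccone(Y-z)$ contains $Y^\infty$ and $\Yb-z$. Hence, if $z$ is proper, then
\begin{equation}\label{nec}
Y^\infty\cap(-K)=\{0\}\quad\mbox{and no point of $\Yb$ dominates $z$.}
\end{equation}
In particular, $E^{Be}_e\subset\widehat E_e\subset E_e$. In general~\eqref{nec} does not imply properness: take $f(x)=(x,x^2)$ on $[-1,1]$, $K=\R^2_+$ and $z=0$.

\begin{Remark}\label{scal}{\rm
Since $K$ is closed and pointed, there is $\lambda\in\R^m$ with $\langle\lambda,h\rangle>0$ for all $h\in K\setminus\{0\}$. If such a vector satisfies $\langle\lambda,y-z\rangle\geq0$ for all $y\in Y$, then $z$ is proper.}
\end{Remark}

The first condition in~\eqref{nec} and the following consequences of it are classical (cf.~\cite{He82,SNT85}).

\begin{Lemma}\label{closed}
If $Y^\infty\cap(-K)=\{0\}$, then $\overline{Y+K}=\Yb+K$, and some $y^*\in\Yb$ is dominated by no point of $\Yb$.
\end{Lemma}
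\begin{proof}
Let $y^k\in\Yb$ and $h^k\in K$, with $\{y^k+h^k\}$ bounded. Then $\{y^k\}$ is bounded, for otherwise a subsequence of $y^k/\|y^k\|$ would tend to a unit vector in $Y^\infty\cap(-K)$. It follows that $\Yb+K$ is closed, and that $\Yb\cap(y^0-K)$ is compact for any $y^0\in Y$. Let $y^*$ minimize $\langle\lambda,\cdot\rangle$ on the latter set, with $\lambda$ as in Remark~\ref{scal}.
\end{proof}

We now describe our class of problems. Let $I=\{1,\dots,r\}$ and $\R^m=\R^{m_1}\times\dots\times\R^{m_r}$, and let $y_j\in\R^{m_j}$ denote the $j$-th block of $y\in\R^m$.

\begin{Definition}{\rm
Problem (VP) is \textit{linear fractional}, and is then denoted by (LFP), if the following conditions hold:
\begin{itemize}
\item[(i)] $X=\{x\in\R^n: Bx\leq c\}$ is a nonempty polyhedral convex set;
\item[(ii)] $K=K_1\times\dots\times K_r$, where each $K_j\subset\R^{m_j}$ is a pointed closed convex cone;
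\item[(iii)] there are $A_j\in\R^{m_j\times n}$, $\alpha_j\in\R^{m_j}$, $b_j\in\R^n$ and $\beta_j\in\R$ such that
\begin{equation}\label{form}
f_j(x)=\frac{A_jx+\alpha_j}{b_j^Tx+\beta_j},\qquad b_j^Tx+\beta_j>0\qquad(x\in X,\ j\in I).
\end{equation}
\end{itemize}}
\end{Definition}

Taking $m_j=1$ and $K_j=\R_+$ for all $j$ gives the problems of~\cite{Ch84,HY22,Tu22}; we call this the \textit{componentwise case}. Taking $r=1$, $b_1=0$ and $\beta_1=1$ gives the linear problems of~\cite{Hu23}, now with an arbitrary pointed closed convex cone.

Following Charnes and Cooper~\cite{CC62}, we use homogeneous variables $u=(x,t)\in\R^{n+1}$. Put
$$C=\{(x,t): Bx\leq tc,\ t\geq0\},\qquad C_+=\{(x,t)\in C: t>0\},$$
$$p_j(u)=A_jx+t\alpha_j,\qquad q_j(u)=b_j^Tx+t\beta_j\quad(j\in I),\qquad q_0(u)=t.$$
Then $C_+$ consists of the positive multiples of the points $(x,1)$ with $x\in X$. Also $C\setminus C_+=0^+X\times\{0\}$ and $C_++C\subset C_+$. Every $q_j$ is positive on $C_+$, hence nonnegative on $C=\overline{C_+}$. For $u\in C_+$ we write $f_j(u)=p_j(u)/q_j(u)$. Thus $f(C_+)=Y$, and $f(u)$ is unchanged when $u$ is multiplied by a positive number.

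A linear image of a polyhedral convex set is polyhedral~\cite[Theorem~19.3]{Ro70}, hence closed. We use this fact in the following form.

\begin{Lemma}\label{limit}
Let $L:\R^{n+1}\to\R^N$ be linear. If $u^k\in C$ and $Lu^k\to w$, then $w=Lu$ for some $u\in C$.
\end{Lemma}

\section{Criteria for $e$-Proper Efficiency}\label{S3}

Throughout this section we consider (LFP). There are two obstructions to the properness of a point $z$, and the first does not depend on $z$. For $i\in\{0\}\cup I$, put
$$F_i=\{u\in C: q_i(u)=0\},\qquad J_i=\{j\in I: q_j=0\ \mbox{on}\ F_i\}.$$
For $i\in I$ we have $F_i=\{(v,0): v\in0^+X,\ b_i^Tv=0\}$ and $i\in J_i$. Consider the following condition.
\begin{itemize}
\item[(A)] \textit{There exist $i\in I$ and $v\in0^+X$ such that $b_i^Tv=0$, $A_iv\neq0$, and $A_jv\in-K_j$ for all $j\in J_i$.}
\end{itemize}

\begin{Proposition}\label{asym}
Condition {\rm(A)} holds if and only if $Y^\infty\cap(-K)\neq\{0\}$.
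\end{Proposition}
\begin{proof}
Let $i$ and $v$ be as in (A). For each $j\in I\setminus J_i$ choose a point of $F_i$ at which $q_j$ is positive, and let $w\in F_i$ be the sum of these points. Fix $u^0\in C_+$ and put
$$u(s)=u^0+sw+s^2(v,0)\in C_+\qquad(s>0).$$
Let $s\to\infty$. If $j\in J_i$, then $q_j(u(s))=q_j(u^0)$, so $f_j(u(s))/s^2\to A_jv/q_j(u^0)$. If $j\notin J_i$, then $q_j(u(s))\to\infty$ while $p_j(u(s))/s^2$ converges, so $f_j(u(s))/s^2\to0$. Thus $f(u(s))/s^2$ tends to a nonzero vector of $Y^\infty\cap(-K)$.

Conversely, let $f(u^k)/\sigma_k\to d\in-K\setminus\{0\}$, where $u^k\in C_+$ and $\sigma_k\to\infty$. Choose $i\in I$ with $d_i\neq0$, and scale $u^k$ so that $q_i(u^k)=1$. For $j\in J_i$ the sequence $\{q_j(u^k)\}$ is bounded. Otherwise, the values of $(q_i,q_j)$ at $u^k/q_j(u^k)$ would tend to $(0,1)$ along a subsequence, and Lemma~\ref{limit} would give a point of $F_i$ with $q_j=1$. So we may assume that $q_j(u^k)\to\theta_j\geq0$ for $j\in J_i$, where $\theta_i=1$. Then
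$$q_i(u^k/\sigma_k)\to0,\qquad p_j(u^k/\sigma_k)=q_j(u^k)\,\frac{f_j(u^k)}{\sigma_k}\to\theta_jd_j\quad(j\in J_i).$$
By Lemma~\ref{limit} there is $(v,0)\in F_i$ with $A_jv=\theta_jd_j$ for all $j\in J_i$. Hence (A) holds.
\end{proof}

To describe the second obstruction, fix $z\in\R^m$. As in the parametric method of fractional programming~\cite{Di67}, consider the linear maps $g_j(u)=p_j(u)-q_j(u)z_j$. They satisfy
\begin{equation}\label{g}
g_j(u)=q_j(u)\big(f_j(u)-z_j\big)\qquad(u\in C_+,\ j\in I).
\end{equation}
The difficulty is that the factors $q_j(u)$ may grow at different rates. We deal with it by discarding blocks in rounds, in a way that resembles the facial reduction of Borwein and Wolkowicz~\cite{BW81}. Given $i\in\{0\}\cup I$, set $S^0=I$ and, for $l=0,1,\dots$,
\begin{equation}\label{reduction}
\begin{aligned}
D^l&=\{u\in F_i\,:\,g_j(u)\in-K_j\ \mbox{for all}\ j\in S^l\},\\
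S^{l+1}&=\{j\in S^l\,:\,q_j=0\ \mbox{on}\ D^l\}.
\end{aligned}
\end{equation}
The sets $S^l$ decrease, and they are constant for $l\geq r$. Define
$$S_i(z)=S^r,\qquad C_i(z)=\{u\in C\,:\,g_j(u)\in-K_j\ \mbox{for all}\ j\in S_i(z)\}.$$
If $i\in I$, then $i\in S_i(z)$. The equality $S^{r+1}=S^r$ says that
\begin{equation}\label{stable}
u\in C_i(z),\ \ q_i(u)=0\quad\Longrightarrow\quad q_j(u)=0\ \ \mbox{for all}\ j\in S_i(z).
\end{equation}
The second obstruction is the following condition.
\begin{itemize}
\item[(B$_z$)] \textit{The set $C_0(z)$ meets $C_+$, and there exist $i\in I$ and $w\in C_i(z)$ with $g_i(w)\neq0$.}
\end{itemize}

The next two lemmas show that the discarded blocks impose no restriction in the limit, and that the remaining denominators are controlled by $q_i$. Let $\rho_j$ denote the distance to $-K_j$. This function is continuous and positively homogeneous, and it does not increase when a vector of $-K_j$ is added to its argument. A vector $y$ belongs to $\overline{Y+K}$ if and only if, for every $\delta>0$, some $u\in C_+$ satisfies
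\begin{equation}\label{near}
\rho_j\big(f_j(u)-y_j\big)<\delta
\end{equation}
for all $j\in I$.

\begin{Lemma}\label{restore}
Let $i\in\{0\}\cup I$, and let $y\in\R^m$ satisfy $y_j=z_j$ for all $j\in I\setminus S_i(z)$. Suppose that for every $\delta>0$ some $u\in C_+$ satisfies~\eqref{near} for all $j\in S_i(z)$. Then $y\in\overline{Y+K}$.
\end{Lemma}
\begin{proof}
Fix $\delta>0$. We show by downward induction on $l$ that some point of $C_+$ satisfies~\eqref{near} for all $j\in S^l$. For $l=r$ this is the hypothesis. Suppose that $u\in C_+$ satisfies~\eqref{near} for all $j\in S^{l+1}$. Since $D^l$ is a convex cone on which all the $q_j$ are nonnegative, there is $w\in D^l$ with $q_j(w)>0$ for all $j\in S^l\setminus S^{l+1}$. For $j\in S^{l+1}$ we have $q_j(w)=0$, and therefore
$$f_j(u+sw)=f_j(u)+s\,\frac{g_j(w)}{q_j(u)}\in f_j(u)-K_j\qquad(s\geq0).$$
For $j\in S^l\setminus S^{l+1}$ we have $y_j=z_j$, and therefore
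$$\lim_{s\to\infty}\big(f_j(u+sw)-y_j\big)=\frac{g_j(w)}{q_j(w)}\in-K_j.$$
So for large $s$ the point $u+sw\in C_+$ satisfies~\eqref{near} for all $j\in S^l$. The case $l=0$ gives the assertion.
\end{proof}

\begin{Lemma}\label{control}
Let $i\in\{0\}\cup I$, and let $u^k\in C_+$ satisfy $q_i(u^k)=1$ and $f(u^k)\to y\in z-K$. Then $\{q_j(u^k)\}$ is bounded for every $j\in S_i(z)$.
\end{Lemma}
\begin{proof}
Put $S=S_i(z)$ and $\tau_k=\sum_{j\in S}q_j(u^k)$. If the assertion fails, we may assume that $\tau_k\to\infty$ and $q_j(u^k/\tau_k)\to\theta_j\geq0$ for $j\in S$, where $\sum_{j\in S}\theta_j=1$. Then $q_i(u^k/\tau_k)\to0$ and, by~\eqref{g},
$$g_j(u^k/\tau_k)\to\theta_j(y_j-z_j)\in-K_j\qquad(j\in S).$$
Apply Lemma~\ref{limit} to the linear map with components $q_i$, $(q_j)_{j\in S}$ and $(g_j)_{j\in S}$. It gives $u\in C_i(z)$ with $q_i(u)=0$ and $\sum_{j\in S}q_j(u)=1$, contrary to~\eqref{stable}.
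\end{proof}

\begin{Proposition}\label{necessary} {\rm (A necessary condition for properness)}
If {\rm(B$_z$)} holds, then some point of $\overline{Y+K}$ dominates $z$. In particular, $z$ is not proper.
\end{Proposition}
\begin{proof}
By~\eqref{g}, a point $u\in C_0(z)\cap C_+$ satisfies $f_j(u)-z_j\in-K_j$ for all $j\in S_0(z)$. So Lemma~\ref{restore}, applied with the index $0$, yields $z\in\overline{Y+K}$. Take $i$ and $w$ from (B$_z$), and define $y\in\R^m$ by
$$y_i=z_i+\frac{g_i(w)}{1+q_i(w)},\qquad y_j=z_j\quad(j\neq i).$$
Since $i\in S_i(z)$, we have $g_i(w)\in-K_i\setminus\{0\}$. Hence $y$ dominates $z$.

Let $\delta>0$. As $z\in\overline{Y+K}$, there is $u\in C_+$ with $\rho_j(f_j(u)-z_j)<\delta$ for all $j\in I$. Scale it so that $q_i(u)=1$. For $j\in S_i(z)$, formula~\eqref{g} gives
$$f_j(u+w)-z_j=\frac{q_j(u)}{q_j(u)+q_j(w)}\big(f_j(u)-z_j\big)+\frac{g_j(w)}{q_j(u)+q_j(w)}.$$
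The value of $\rho_j$ at the first term on the right is less than $\delta$. The second term lies in $-K_j$, and for $j=i$ it equals $y_i-z_i$. Hence $\rho_j(f_j(u+w)-y_j)<\delta$ for all $j\in S_i(z)$. Lemma~\ref{restore}, now applied with the index $i$, shows that $y\in\overline{Y+K}$.
\end{proof}

\begin{Proposition}\label{sufficient} {\rm (A sufficient condition for properness)}
If neither {\rm(A)} nor {\rm(B$_z$)} holds, then $z$ is proper.
\end{Proposition}
\begin{proof}
Suppose that (A) fails and $z$ is not proper. We derive (B$_z$). By Lemma~\ref{dropK} there are $u^k\in C_+$ and $\sigma_k>0$ such that
$$\frac{f(u^k)-z}{\sigma_k}\to d\in-K\setminus\{0\}.$$
The sequence $\{\sigma_k\}$ is bounded, since otherwise $d\in Y^\infty$, contrary to Proposition~\ref{asym}. So we may assume that $\sigma_k\to\sigma\geq0$. Then $f(u^k)\to z+\sigma d\in z-K$.

First scale $u^k$ so that $q_0(u^k)=1$. By Lemma~\ref{control} we may assume that $q_j(u^k)\to\theta_j\geq0$ for $j\in S_0(z)$. For these $j$, \eqref{g} gives $g_j(u^k)\to\theta_j\sigma d_j\in-K_j$. Lemma~\ref{limit} then provides $u\in C_0(z)$ with $q_0(u)=1$. Thus $C_0(z)$ meets $C_+$.

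Next choose $i\in I$ with $d_i\neq0$, and rescale $u^k$ so that $q_i(u^k)=1$. By Lemma~\ref{control} we may assume that $q_j(u^k)\to\theta'_j\geq0$ for $j\in S_i(z)$, where $\theta'_i=1$. Then
$$g_j(u^k/\sigma_k)=q_j(u^k)\,\frac{f_j(u^k)-z_j}{\sigma_k}\to\theta'_jd_j\in-K_j\qquad(j\in S_i(z)).$$
Since $u^k/\sigma_k\in C$, Lemma~\ref{limit} provides $w\in C_i(z)$ with $g_i(w)=d_i\neq0$. So (B$_z$) holds.
\end{proof}

\begin{Theorem}\label{criterion} {\rm (Two criteria for $e$-proper efficiency)}
For {\rm(LFP)} and any $z\in\R^m$, the following statements are equivalent:
\begin{itemize}
\item[{\rm(a)}] $z$ is a proper point;
\item[{\rm(b)}] condition {\rm(A)} fails and no point of $\Yb$ dominates $z$;
\item[{\rm(c)}] conditions {\rm(A)} and {\rm(B$_z$)} both fail.
\end{itemize}
In particular, for $e\in K$, $\bar x\in X$ and $z=f(\bar x)-e$, each of {\rm(b)} and {\rm(c)} is equivalent to $\bar x\in E^{Be}_e$.
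\end{Theorem}
\begin{proof}
By~\eqref{nec} and Proposition~\ref{asym}, (a) implies (b). If (b) holds, then $\overline{Y+K}=\Yb+K$ by Proposition~\ref{asym} and Lemma~\ref{closed}. So no point of $\overline{Y+K}$ dominates $z$, and (B$_z$) fails by Proposition~\ref{necessary}. Finally, (c) implies (a) by Proposition~\ref{sufficient}.
\end{proof}

\begin{Remark}\label{poly}{\rm
Suppose that the cones $K_j$ are given by finitely many linear inequalities, and that all the data, including $\bar x$ and $e$, are rational. Computing the sets $J_i$ and $S_i(z)$ and checking (A) and (B$_z$) takes $O(r^3+m)$ tests. Each test asks whether a linear form vanishes on a polyhedral cone, so it amounts to at most two linear feasibility problems. Only index sets pass from one round of~\eqref{reduction} to the next, so the coefficients do not grow. As linear feasibility is decidable in polynomial time~\cite{Sc86}, so is the relation $\bar x\in E^{Be}_e$.}
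\end{Remark}

\section{Illustrative Examples}\label{S4}

All three examples belong to the componentwise case. The first answers Question~2 of~\cite{HY22}.

\begin{Example}\label{ex1}{\rm
Let $X=[-1,1]\times\R_+$ and
$$f(x)=\Big(x_1,\ \frac{-x_1}{1+x_2}\Big).$$
Then $Y=\{(s,-\theta s): |s|\leq1,\ 0<\theta\leq1\}$, and $\Yb$ is obtained by allowing $\theta=0$. Since $Y$ is bounded, (A) fails by Proposition~\ref{asym}. If $x_1<0$, or if $x_1>0$ and $x_2>0$, then changing $x_2$ alone can decrease $f_2$, so $x\notin E$. The other feasible points have images $(a,-a)$ with $0\leq a\leq1$.

The inequality $(s,-\theta s)\leq(a,-a)$ means that $s\leq a\leq\theta s$. For $a>0$ it forces $s=a$ and $\theta=1$, so no point of $\Yb$ dominates $(a,-a)$. For $a=0$ and $\theta>0$ it forces $s=0$. So no point of $Y$ dominates the origin, although $(-1,0)\in\Yb$ does. By Theorem~\ref{criterion},
$$E^{Be}=(0,1]\times\{0\},\qquad E\setminus E^{Be}=\{0\}\times\R_+.$$}
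\end{Example}

The sufficient condition of~\cite{HY22} for $E^{Be}=\emptyset$ is the componentwise case of (A) with $J_i$ replaced by the larger set $\{j\in I: b_j^Tv=0\}$. The next example shows that (A) is strictly weaker.

\begin{Example}\label{ex2}{\rm
Let $X=[1,\infty)^2$ and $f(x)=(-x_2,\ x_1,\ x_2/x_1)$. Since $f_1=-f_2f_3$ with $f_2,f_3>0$, we have $E=X$. Here $0^+X=\R^2_+$ and $J_1=\{1,2\}$, so (A) holds with $i=1$ and $v=(0,1)$. Hence $E^{Be}_e=\emptyset$ for all $e\in\R^3_+$. The condition of~\cite{HY22} would require $i=1$ and $v_2>0$. The second criterion would then force $v_1=0$, and the third would force $v_2\leq0$. So that condition fails.}
\end{Example}

The number of rounds in~\eqref{reduction} cannot be bounded independently of $r$.

\begin{Example}{\rm
Let $r\geq2$, $X=[0,1]\times\R^{r-1}_+$, and
$$f_1(x)=-x_1,\qquad f_j(x)=\frac{x_{j-1}}{1+x_j}\quad(j=2,\dots,r).$$
The point $\bar x=0$ is efficient. For $z=f(\bar x)=0$ and $i=1$, the procedure~\eqref{reduction} gives $S^l=\{1,\dots,r-l\}$ for $0\leq l\leq r-1$. So $S_1(z)=\{1\}$ is reached only after $r-1$ rounds. Condition (B$_z$) holds with $w=(x,1)$ and $x=(1,0,\dots,0)$, and therefore $\bar x\notin E^{Be}$. A point of $\Yb$ dominating $z$ is
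$$\lim_{s\to\infty}f(1,s,s^2,\dots,s^{r-1})=(-1,0,\dots,0).$$}
\end{Example}

\section{Approximate Proper Efficiency in Linear Fractional Vector Optimization}\label{S5}

We can now state the main result.

\begin{Theorem}\label{main}
For {\rm(LFP)}, exactly one of the following cases occurs.
\begin{itemize}
\item[{\rm(I)}] Condition {\rm(A)} holds, and $E^{Be}_e=\emptyset$ for every $e\in K$.
\item[{\rm(II)}] Condition {\rm(A)} fails, and $E^{Be}_e=\widehat E_e$ for every $e\in K$.
\end{itemize}
In case {\rm(II)}, the following assertions also hold.
\begin{itemize}
\item[{\rm(a)}] If $f(X)$ or $f(X)+K$ is closed, then $E^{Be}_e=E_e\neq\emptyset$ for every $e\in K$.
\item[{\rm(b)}] If $e\in\inte K$, then $E^{Be}_e$ contains a nonempty set that is open in $X$ and dense in $E_e$.
\end{itemize}
\end{Theorem}
\begin{proof}
The alternative follows from the equivalence of (a) and (b) in Theorem~\ref{criterion}. Assume that (A) fails. By Proposition~\ref{asym}, Lemma~\ref{closed} applies; let $y^*$ be the point it provides.

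(a) Either hypothesis gives $\Yb\subset Y+K$. So a vector dominated by a point of $\Yb$ is also dominated by a point of $Y$, and $\widehat E_e=E_e$. Write $y^*=f(x^*)+h$ with $x^*\in X$ and $h\in K$. As $f(x^*)$ does not dominate $y^*$, we have $h=0$. Hence $x^*\in E\subset E_e$.

(b) Since $\Yb+K$ is closed, the set
$$O=\{x\in X\,:\,f(x)-e\notin\Yb+K\}$$
is open in $X$. It is contained in $\widehat E_e=E^{Be}_e$. We use the relations $0\notin\inte K$ and $\Yb+K+\inte K=Y+\inte K$.

Choose $x\in X$ with $f(x)$ so close to $y^*$ that $y^*\in f(x)-e+\inte K$. Then $x\in O$, for otherwise $y^*\in Y+\inte K$ would be dominated by a point of $Y$. So $O\neq\emptyset$.

Now let $\bar x\in E_e\setminus O$. Then $f(\bar x)\in\Yb+K+e\subset Y+\inte K$, so $f(x')-f(\bar x)\in-\inte K$ for some $x'\in X$. For $0<s\leq1$ and $x^s=(1-s)\bar x+sx'$ we have
$$f_j(x^s)-f_j(\bar x)=\frac{s\,q_j(x',1)}{q_j(x^s,1)}\big(f_j(x')-f_j(\bar x)\big)\in-\inte K_j\qquad(j\in I).$$
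If $x^s\notin O$, it follows that $f(\bar x)-e\in\Yb+K+\inte K=Y+\inte K$, contrary to $\bar x\in E_e$. Thus $x^s\in O$, and $x^s\to\bar x$ as $s\to0$.
\end{proof}

Example~\ref{ex1} shows that the density in (b) can fail for $e=0$.

\begin{Corollary}\label{bounded}
Suppose that all the denominators in {\rm(LFP)} are bounded on $X$. Then $Y$ is closed. If $E\neq\emptyset$, then $E^{Be}_e=E_e$ for all $e\in K$. If $E=\emptyset$, then $E^{Be}_e=\emptyset$ for all $e\in K$.
\end{Corollary}
\begin{proof}
Let $f(x^k)\to y$ with $x^k\in X$. We may assume that $q_j(x^k,1)\to\theta_j$ for $j\in I$, and then $p_j(x^k,1)\to\theta_jy_j$. By Lemma~\ref{limit} there is $u\in C$ with $q_0(u)=1$, $q_j(u)=\theta_j$ and $p_j(u)=\theta_jy_j$. Thus $u\in C_+$ and $f(u)=y$, so $Y$ is closed.

Boundedness gives $b_j^Tv=0$ for all $v\in0^+X$ and $j\in I$, so $J_i=I$ for every $i$. If (A) holds with a vector $v$, then $f(x+v)$ dominates $f(x)$ for every $x\in X$, and $E=\emptyset$. If (A) fails, then $E\neq\emptyset$ by Theorem~\ref{main}(a). Both conclusions now follow from Theorem~\ref{main}.
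\end{proof}

For constant denominators, Corollary~\ref{bounded} gives~\cite[Theorem~5.4]{Hu23} without polyhedrality of $K$, and it identifies the case that occurs. For bounded $X$ we have $E\neq\emptyset$ by Lemma~\ref{closed}, and the corollary gives the theorems of Choo~\cite{Ch84} and Tuyen~\cite{Tu22}. With unbounded denominators, (A) is no longer equivalent to $E=\emptyset$; see Example~\ref{ex2}.

\begin{Corollary}
Suppose that $X$ is a finite union of polyhedral convex sets, and that the restriction of {\rm(VP)} to each of them is linear fractional. Then either $E^{Be}_e=\emptyset$ for all $e\in K$, or $E^{Be}_e=\widehat E_e$ for all $e\in K$. If $f$ is affine on each piece, then~\eqref{alt} holds for every pointed closed convex cone $K$ and every $e\in K$.
\end{Corollary}
\begin{proof}
The operation $\ccone$ commutes with finite unions, so a point is proper for (VP) if and only if it is proper for each restriction. If some restriction satisfies (A), there is no proper point. Otherwise, Theorem~\ref{criterion} shows that the proper points are those dominated by no point of $\Yb$. In the piecewise affine case $Y$ is closed, so $\widehat E_e=E_e$.
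\end{proof}

We finish with three converses. The first shows that, for a given division into blocks, Theorem~\ref{main} covers every cone for which its alternative is always true.

\begin{Proposition}
Let $K\subset\R^{m_1}\times\dots\times\R^{m_r}$ be a pointed closed convex cone that is not a product of cones in the factors. Then there are a rectangle $X\subset\R^2$, a map $f$ of the form~\eqref{form}, and $e\in K\setminus\{0\}$ such that $\emptyset\neq E^{Be}_e\neq\widehat E_e$.
\end{Proposition}
\begin{proof}
The cone $K$ is generated by its extreme rays~\cite[Corollary~18.5.2]{Ro70}. If each of them lay in one factor, $K$ would be a product. So some extreme ray is spanned by a vector $e\in K$ with at least two nonzero blocks; say $e_1\neq0$. The vector $e'=(e_1,0,\dots,0)$ is not a multiple of $e$. By extremality there is $\kappa\in\{-1,1\}$ such that $e+\kappa\tau e'\notin K$ for all $\tau>0$. Put
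$$h(s)=e+\frac{\kappa s}{1-\kappa s}\,e'\qquad(0\leq s<1).$$
Then $h(s)\notin K$ for $0<s<1$. Since $e\notin-K$, there is $\eta\in(0,1)$ with $h(s)\notin-K$ for $0\leq s\leq\eta$. Let $X=[0,\eta]\times[0,1]$ and $f(x)=(x_2-x_1)h(x_1)$, that is,
$$f_1(x)=\frac{(x_2-x_1)e_1}{1-\kappa x_1},\qquad f_j(x)=(x_2-x_1)e_j\quad(j\geq2).$$
A nonzero value $f(x)\in-K$ would require either $h(x_1)\in-K$, or $x_1>0$ and $h(x_1)\in K$. So no point of the compact set $Y$ dominates $0$. The point $\bar x=(0,1)$ satisfies $f(\bar x)-e=0$, hence $\bar x\in\widehat E_e$. But $f(s,0)/s\to-e$ as $s\to0^+$, so $\bar x\notin E^{Be}_e$. Finally, with $\lambda$ as in Remark~\ref{scal}, any minimizer of $\langle\lambda,f(\cdot)\rangle$ on $X$ belongs to $E^{Be}_e$.
\end{proof}

The second converse shows that the alternative characterizes the polyhedral sets among closed convex sets. It relies on a theorem of Klee~\cite{Kl59}: \textit{a compact convex set in $\R^N$ is a polytope if its image under every linear map $\R^N\to\R^2$ is a polytope}.

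\begin{Proposition}
Let $X\subset\R^n$ be a nonempty closed convex set that is not polyhedral. Let $K=\R^2_+$ and $e=(1,1)$. Then $\emptyset\neq E^{Be}_e\neq\widehat E_e$ for some map $f$ of the form~\eqref{form}.
\end{Proposition}
\begin{proof}
After projecting along the lineality space of $X$, we may assume that $X$ contains no line. Then $\Gamma=\ccone(X\times\{1\})$ is pointed. It is not polyhedral, because its section at height $1$ is $X\times\{1\}$. Take a linear form $q$ that is positive on $\Gamma\setminus\{0\}$. The set $Q=\{u\in\Gamma: q(u)=1\}$ is compact and convex, and it is not a polytope. The points $(x,1)/q(x,1)$ with $x\in X$ form a dense convex subset of $Q$. By Klee's theorem there is a linear map $H$ into $\R^2$ such that $W=H(Q)$ is not a polytope. So $W$ has interior points and infinitely many extreme points.

Choose distinct extreme points $z^k$ of $W$ such that $z^k\to z$, $z^k\neq z$, and $(z^k-z)/\|z^k-z\|\to d$. Then $z$ is a boundary point of $W$. We claim that
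\begin{equation}\label{ray}
z+sd\notin W\qquad\mbox{for all}\ s>0.
\end{equation}
The line $z+\R d$ contains at most two extreme points, so we may assume that all $z^k$ lie strictly on the same side of it. If $z+sd\in W$ with $s>0$, then for large $k$ the point $z^k$ is interior to the triangle with vertices $z$, $z+sd$ and $z^1$. This contradicts its extremality and proves~\eqref{ray}.

Take $w\in\inte W$ outside the line $z+\R d$, and $\eta>0$ with $w-\eta d\in\inte W$. Let $T$ be the affine bijection of $\R^2$ that sends $z$, $z+\eta d$ and $w$ to $(0,0)$, $(-1,0)$ and $(0,1)$, respectively. The map
$$f(x)=T\Big(\frac{H(x,1)}{q(x,1)}\Big)$$
has the form~\eqref{form}. Its image $Y$ is convex, and $\Yb=T(W)$. Hence $e=T(w-\eta d)\in\inte\Yb\subset Y$, so $f(\bar x)-e=0$ for some $\bar x\in X$.

Suppose that $(-a,-b)\in\Yb$ dominates $0$. The segment from this point to $(0,1)\in\inte\Yb$ contains $(-a/(1+b),0)$. If $a>0$, this contradicts~\eqref{ray}. If $a=0$, then $b>0$ and $0\in\inte\Yb$, although $z$ is a boundary point of $W$. Thus $\bar x\in\widehat E_e$. On the other hand, $T(z^k)/\|T(z^k)\|\to(-1,0)$, so $(-1,0)\in\ccone Y$ and $\bar x\notin E^{Be}_e$. Finally, $Y$ is bounded, and by Remark~\ref{scal} every $x\in X$ with $f_1(x)+f_2(x)\leq\inf_X(f_1+f_2)+2$ belongs to $E^{Be}_e$.
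\end{proof}

The third converse identifies the denominators for which the closure can always be omitted.

\begin{Proposition}
Consider the componentwise case of {\rm(LFP)} with $r\geq2$. Suppose that $X$ contains no line and has dimension at least $2$. Fix the denominators and a vector $e\in\inte\R^r_+$. Then~\eqref{alt} holds for every choice of the numerators if and only if all the denominators are bounded on $X$.
\end{Proposition}
\begin{proof}
Sufficiency follows from Corollary~\ref{bounded}. Suppose that some denominator, say the first, is unbounded. The set $X$ is the sum of a polytope and the pointed cone $0^+X$. So $b_1^Tv>0$ for some $v$ on an extreme ray of $0^+X$.

Describe $X$, within its affine hull, by an irredundant finite system of affine inequalities $\ell\geq0$. Each of these functions vanishes somewhere on $X$, but not on all of $X$. If all of them increased strictly along $v$, then $v$ would be interior to $0^+X$ in a space of dimension at least $2$, contrary to its extremality. So one of them, $\ell$, is constant along $v$. Take $x^0,\bar x\in X$ with $\ell(x^0)=0<\ell(\bar x)$, and put
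$$f_1(x)=\frac{\gamma_1}{b_1^Tx+\beta_1},\qquad f_j(x)=\frac{\gamma_j\,\ell(x)}{b_j^Tx+\beta_j}\quad(j\geq2),$$
where the numbers $\gamma_j>0$ are chosen so that $f(\bar x)-e=(0,1,\dots,1)$.

Since $f_1>0$ on $X$, we have $\bar x\in E_e$. Since $f(x^0+sv)\to0$ as $s\to\infty$, the point $0\in\Yb$ dominates $f(\bar x)-e$, and $\bar x\notin E^{Be}_e$. For large $s$ we have $f(x^0+sv)-e\in-\R^r_+$, while $Y\subset\R^r_+$. So $x^0+sv\in E^{Be}_e$ by Remark~\ref{scal}, and~\eqref{alt} fails.
\end{proof}

\begin{Remark}{\rm
In contrast with Remark~\ref{poly}, it is NP-hard to decide whether~\eqref{alt} fails for a given componentwise problem and a given $e$. For positive integers $\omega_1,\dots,\omega_N$, let
$$P=\Big\{\xi\in[0,1]^N\,:\,\sum_k\omega_k(2\xi_k-1)=0\Big\},$$
which contains $(\frac12,\dots,\frac12)$. Deciding whether $P$ meets $\{0,1\}^N$ is the NP-complete partition problem~\cite{Ka72}. Let $X$ be the set of all $(\xi,\zeta,s,w,\tau)\in\R^{2N+3}$ with
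\begin{gather*}
0\leq\zeta_k\leq\min\{\xi_k,\tau-\xi_k\}\quad(1\leq k\leq N),\qquad 0\leq s\leq\tau,\qquad0\leq w\leq\tau,\\
\sum_k\omega_k(2\xi_k-\tau)=0,\qquad s+\sum_k\zeta_k=1.
\end{gather*}
Then $\tau>0$ on $X$. Put $f=(\xi,-\xi,s,w)/\tau$ and $e=(0,0,1,0)$. The image $Y$ consists of the points $(\xi,-\xi,s,w)$ with $\xi\in P$ and $s,w\in[0,1]$, except those with $s=0$ and $\xi\in\{0,1\}^N$. It is bounded, so $E^{Be}_e=\widehat E_e$. This set is nonempty, since it contains every feasible point with $s<\tau$. If $P$ misses $\{0,1\}^N$, then $Y$ is closed and~\eqref{alt} holds. If $\xi\in P\cap\{0,1\}^N$, then any point with image $(\xi,-\xi,1,1)$ lies in $E_e\setminus\widehat E_e$, and~\eqref{alt} fails.}
\end{Remark}

\end{document}
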